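\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Tq}{\mathcal{T}_{\mathrm{query}}}
\newcommand{\Dq}{\mathcal{D}_{\mathrm{query}}}
\newcommand{\Run}{\mathsf{Run}}

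\title{Nearly-Linear Work in Parallel Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that minimizes a Lipschitz convex function on $\R^d$ to
accuracy $\eps$ in depth $\tO(d^{1/3}\eps^{-2/3})$, using $\tO(\eps^{-2})$
stochastic subgradients and $\tO(d\eps^{-2})$ work. Up to logarithmic factors, this
is the work of sequential stochastic gradient descent. Jambulapati, Sidford and Tian
\cite{JST24} reached the same depth and query count, with work that is polynomially
larger unless the matrix multiplication exponent is $2$. Our bound is unconditional
and holds at every accuracy. It needs only a matrix multiplication algorithm of
exponent $5/2$, and for $\eps\ge d^{-1/2}$ schoolbook multiplication is enough.

The saving comes from amortization. We prove that moving a distance $r$ in the
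Hessian metric of a Gaussian convolution changes its regularized Hessian noticeably
in only $\tO(r^4)$ directions. We then design an accelerated method whose iterates
have small quadratic variation in this metric. As a result, a preconditioner can be
maintained by low-rank corrections, and expensive corrections are rare.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In \emph{Lipschitz convex optimization}, an algorithm has a subgradient oracle for a
convex, $1$-Lipschitz $f:\R^d\to\R$ with a minimizer in the unit ball. It must find
a point whose expected suboptimality is at most $\eps$. We use this problem to
present our results. They also hold for stochastic oracles with bounded second moment
(Problem~\ref{prob:sco}).

Stochastic gradient descent (SGD) solves the problem with $O(\eps^{-2})$ queries and
$O(d\eps^{-2})$ arithmetic operations. For stochastic oracles this number of queries
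is optimal \cite{NY83,ABRW12}. However, each step of SGD waits for the one before it.
Nemirovski \cite{Nem94} asked how much is gained by querying many points at once. We
use the following measures of such algorithms.

\begin{definition}[Parallel complexity, following \cite{JST24}]
The \emph{query complexity} of an algorithm counts its oracle calls, and its
\emph{query depth} counts the batches in which they are made. Its \emph{computational
complexity} and \emph{computational depth} are the work and depth of everything else.
We write $\Tq$ and $\Dq$ for the work and depth of one oracle call.
\end{definition}

For $\eps\ge d^{-1/4}$, polynomially large batches cannot beat the depth of SGD by
more than logarithmic factors \cite{BJLLS19}. For smaller $\eps$, randomized
smoothing gives depth $\tO(d^{1/4}\eps^{-1})$ with the work of SGD \cite{DBW12}. The
query depth was lowered to $\tO(d^{1/3}\eps^{-2/3})$ in \cite{BJLLS19}, and
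\cite{CJJ23} obtained this query depth with $\tO(\eps^{-2})$ queries. Jambulapati,
Sidford and Tian \cite{JST24} then brought the computational depth down to
$\tO(d^{1/3}\eps^{-2/3})$ as well. Their computational complexity is
\begin{equation}\label{eq:old}
\tO\big(d^{\frac{5-\omega}3}\eps^{-\frac{4\omega-2}3}\big)
=\tO\Big(d\eps^{-2}\cdot(d\eps^4)^{-\frac{\omega-2}{3}}\Big),
\end{equation}
where $\omega$ is the exponent of matrix multiplication. To our knowledge this is
still the best work bound at that depth. The recent paper \cite{NSB26} extends this
line of work to $\ell_p$ norms and does not improve the Euclidean bounds.

The overhead in \eqref{eq:old} is $d^{(\omega-2)/3}$ at $\eps=d^{-1/2}$ and
$d^{\omega-2}$ at $\eps=d^{-1}$. It is polynomial under the bound $\omega<2.372$
\cite{ADW24}, and also under the recently announced $\omega\le9/4$ \cite{Ope26}. This
leaves the question of whether depth $\tO(d^{1/3}\eps^{-2/3})$ can be reached with the
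work of SGD, without first proving $\omega=2$.

\paragraph{Our results.} We show that it can. The following is the Lipschitz case of
Theorem~\ref{thm:formal}.

\begin{theorem}\label{thm:main}
For every $d$ and $\eps\in(0,1)$, a randomized algorithm solves Lipschitz convex
optimization with
\[
\tO\big(d^{\frac13}\eps^{-\frac23}\cdot\Dq+d^{\frac13}\eps^{-\frac23}\big)\text{ depth}
\quad\text{and}\quad
\tO\big(\eps^{-2}\cdot\Tq+d\eps^{-2}\big)\text{ work.}
\]
For $\eps\ge d^{-1/2}$ these bounds hold without fast matrix multiplication.
\end{theorem}

Thus the algorithm spends $\tO(d)$ operations per query, which is what it costs to
read the answers. Table~\ref{tab} compares it with earlier methods.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\toprule
Method & Query depth & Queries & Comp.\ depth & Comp.\ complexity\\
\midrule
SGD \cite{NY83} & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$ & $d\eps^{-2}$\\
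\cite{DBW12} & $d^{1/4}\eps^{-1}$ & $\eps^{-2}$ & $d^{1/4}\eps^{-1}$ & $d\eps^{-2}$\\
\cite{CJJ23} & $d^{1/3}\eps^{-2/3}$ & $\eps^{-2}$ & $d^{1/4}\eps^{-1}$ & $d\eps^{-2}$\\
\cite{JST24} & $d^{1/3}\eps^{-2/3}$ & $\eps^{-2}$ & $d^{1/3}\eps^{-2/3}$
 & $d\eps^{-2}(d\eps^4)^{-(\omega-2)/3}$\\
\midrule
Theorem~\ref{thm:main} & $d^{1/3}\eps^{-2/3}$ & $\eps^{-2}$ & $d^{1/3}\eps^{-2/3}$
 & $d\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Parallel methods with the query complexity of SGD}, for
$\eps\le d^{-1/4}$. Logarithmic factors are omitted.}\label{tab}
\end{table}

\begin{remark}[Scope]
The improvement is in the work. The exponents in the depth and query bounds are those
of \cite{JST24}, and our logarithmic factors, which we do not track, are larger. For
exact oracles and $\eps\ll1/d$, cutting plane methods \cite{Vai96} have smaller depth.
\end{remark}

\paragraph{Related techniques.}
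We keep Gaussian smoothing from \cite{DBW12} and its combination with accelerated
proximal methods from \cite{BJLLS19,CJJ23}, which build on \cite{MS13,CJJ20,ACJJS21}.
From \cite{JST24} we take the use of Newton's method on the smoothed function and the
asymmetric Hessian estimator. Lazy low-rank maintenance of an inverse is a classical
tool for interior point methods \cite{Kar84,CLS21}, and our dyadic levels resemble
those in \cite{LV21}. There the matrix is explicit, and low rank comes from sparse
changes to a diagonal scaling. Hessians are also reused in lazy second-order methods
\cite{DCJ23}. Sketched preconditioners are used within ball acceleration in
\cite{KOS26}, for an explicit data matrix. The ingredients we believe to be new are
the rank bound of Lemma~\ref{lem:stable}, the variation bound of
Proposition~\ref{prop:accel}, and the amortization they permit.

\paragraph{Paper organization.}
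Section~\ref{sec:overview} states the general theorem, proves the structural lemma,
and outlines the algorithm. Section~\ref{sec:precon} constructs preconditioners from
stochastic gradients. Section~\ref{sec:sco} builds the optimization method on them and
proves the theorem.

\paragraph{General notation.}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the
Frobenius norm, and $\norm v_A=(v^\top Av)^{1/2}$. The ball of radius $r$ about the
origin is $\ball(r)$. The relation $A\approx_\delta B$ means
$e^{-\delta}B\preceq A\preceq e^\delta B$. A square matrix $W$ is a
\emph{$\delta$-preconditioner} for $M\succ0$ if $W^\top MW\approx_\delta I$, or
equivalently $WW^\top\approx_\delta M^{-1}$. The vectors $\xi,\xi'$ are independent
standard Gaussians. In the theorems, $\tO$ hides factors polylogarithmic in the
dimension and the inverse relative accuracy.

\paragraph{Parallel computation model.}
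As in \cite{JST24}, we count operations on real numbers and can draw Gaussian samples.
Two $k\times k$ matrices can be multiplied with $O(k^{5/2})$ work and $O(\log k)$ depth
\cite{CW82,Pan87}. By splitting into square blocks, a product whose three dimensions
are $a,b,k$, with $k$ the smallest, takes $O(ab\sqrt k)$ work and logarithmic depth.

\section{Technical overview}\label{sec:overview}

We study the problem of \cite{JST24} in its full generality.

\begin{problem}[Stochastic convex optimization]\label{prob:sco}
Let $f:\R^d\to\R$ be convex and $\eps,L,R>0$. An oracle, using fresh randomness on each
call, returns $g(x)$ with $\E g(x)\in\partial f(x)$ and $\E\norm{g(x)}^2\le L^2$. Find
$x_{\mathrm{out}}$ with $\E f(x_{\mathrm{out}})\le\min_{\ball(R)}f+\eps$.
\end{problem}

Such an $f$ is $L$-Lipschitz. Put $\kappa:=LR/\eps$. We assume $\kappa\ge1$, since
otherwise the origin is a solution.

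\begin{theorem}\label{thm:formal}
Problem~\ref{prob:sco} can be solved with worst-case
\[
\tO\big(d^{\frac13}\kappa^{\frac23}\cdot\Dq+d^{\frac13}\kappa^{\frac23}\big)\text{ depth}
\quad\text{and}\quad
\tO\big(\kappa^2\cdot\Tq+d\kappa^2\big)\text{ work.}
\]
If $\kappa\le\sqrt d$, the same bounds hold with schoolbook matrix multiplication.
\end{theorem}

\subsection{Framework: smoothing and proximal steps}\label{ssec:setup}

We work in units where the smoothing radius and the proximal parameter are constants.
The rescaling is done in Section~\ref{ssec:proof}. Until then, $\varphi:\R^d\to\R$ is
convex, and $g$ is a stochastic subgradient oracle for $\varphi$ with
$\E\norm{g(x)}^2\le G^2$, where $G\ge1$. Fix $n\ge\max(d,G)$ larger than a universal
constant. Let $\ell:=\lceil\log_2n\rceil$, and let $\tO$ hide powers of $\ell$. For
$\lam\ge1$ define
\[
\varphi_1(x):=\E\varphi(x+\xi'),\quad F(x):=\E\varphi_1(x+\xi),\quad
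H(x):=\nabla^2F(x),\quad M_\lam(x):=I+\lam^{-1}H(x).
\]

\begin{fact}\label{fact:conv}
The functions $\varphi_1$ and $F$ are convex and $G$-Lipschitz, with bounded derivatives
of each positive order. With $\bar g:=g(x+\xi+\xi')$,
\[
\nabla F(x)=\E\bar g,\qquad H(x)=\E[\bar g\xi^\top],\qquad
\E\norm{\bar g\xi^\top v}^2\le G^2\norm v^2\ \text{ for all }v.
\]
Moreover $\norm{H(x)}_F\le G$ and $\norm{\nabla^2\varphi_1(x)}_F\le G$.
\end{fact}

The identities are Gaussian integration by parts. The moment bound follows by
conditioning on $\xi,\xi'$. The Frobenius bounds are Bessel's inequality for the
orthonormal coordinates of $\xi$ and of $\xi'$.

Our method makes $\tO(K)$ approximate proximal steps on $F$, where
$K\approx d^{1/3}\kappa^{2/3}$ and $G=K/\sqrt d$. Since $KG^2\approx\kappa^2$, an average
step may use $\tO(1)$ depth, $\tO(G^2)$ queries and $\tO(dG^2)$ work. In these units, a
step of \cite{JST24} takes $\tO(dG^{2(\omega-1)})$ work.

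\subsection{Low-rank stability of the Gaussian convolution}

Let $\dist_\lam(x,x')$ be the infimum of $\int\norm{\dot x(s)}_{H(x(s))/\lam}\,ds$ over
polygonal paths from $x$ to $x'$. This is a pseudometric, and
$\dist_\lam=\lam^{-1/2}\dist_1$. It has no Euclidean term, so a long step in a flat
direction is short. This matters because momentum steps go far outside the small
Euclidean balls on which \cite{JST24} prove Hessian stability.

\begin{lemma}\label{lem:stable}
Let $\beta:=3\sqrt\ell$. For all $\lam\ge1$, all $x,x'$, and all $V\in\R^{d\times k}$ of
rank $k$,
\[
\big|\log\det(V^\top M_\lam(x')V)-\log\det(V^\top M_\lam(x)V)\big|
\le\beta k^{3/4}\dist_\lam(x,x').
\]
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi/\lam$, assume $\lam=1$. Fix $x$, write $H=H(x)$ and
$M=I+H$, and let $C:=V(V^\top MV)^{-1}V^\top$. The derivative of the log-determinant in
direction $u$ is $\tr(C\,\partial_uH)$. It suffices to bound its absolute value by
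$\beta k^{3/4}\norm u_H$ and integrate along a path. Note that $C$ has rank $k$, that
$0\preceq C\preceq M^{-1}\preceq I$, and that
$\tr(CHC)\le\tr(CH)\le\tr(CM)=k$.

Let $A:=\nabla^2\varphi_1(x+\xi)$, so $0\preceq A\preceq GI$ and $\E A=H$. Integration by
parts gives
\[
\E[A_{ij}\xi_a]=\partial_{ija}F(x),\qquad
\E[A_{ij}(\xi_a\xi_b-\delta_{ab})]=\partial_{ijab}F(x).
\]
By the first identity and the Cauchy--Schwarz inequality,
\[
|\tr(C\,\partial_uH)|=|\E[u^\top AC\xi]|\le\norm u_H\,\E[\xi^\top CAC\xi]^{1/2}.
\]
Apply the second identity twice, using the symmetry of the fourth derivative to pair
the indices differently:
\[
\E[\xi^\top CAC\xi]-\tr(CHC)=\sum_{i,j,a,b}C_{ia}C_{jb}\,\partial_{ijab}F(x)=\E[YZ],
\]
where $Y:=\tr(CA)$ and $Z:=\xi^\top C\xi-\tr C$. We have $0\le Y\le kG$, $\E Y\le k$ and
$\E Z^2\le2k$. The chi-squared tail bound \cite[Lemma 1]{LM00} gives
$\Pr[Z>2\sqrt{kt}+2t]\le e^{-t}$. Take $t=2\ell$, so that $Ge^{-t/2}\le1$, and split the
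expectation on this event:
\[
\E[\xi^\top CAC\xi]\le k+k(2\sqrt{kt}+2t)+kG\sqrt{2k}\,e^{-t/2}
\le4tk^{3/2}\le\beta^2k^{3/2}.\qedhere
\]
\end{proof}

The case $k=1$ is a form of self-concordance \cite{NN94}. Replacing $k^{3/4}$ by
$k^{1/2}$ would correspond to the strong self-concordance of \cite{LLV20}. An exponent
below $1$ limits the number of directions that can change at once.

\begin{corollary}\label{cor:rank}
Let $r=\dist_\lam(x,x')$. Then $M_\lam(x')\approx_{\beta r}M_\lam(x)$. If $W$ is a
$\delta$-preconditioner for $M_\lam(x)$ and $\gamma>0$, then $W^\top M_\lam(x')W$ has at
most $2(\beta r/\gamma)^4$ eigenvalues outside $[e^{-\delta-\gamma},e^{\delta+\gamma}]$.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:stable} with $k=1$. Suppose $k$ eigenvalues exceed
$e^{\delta+\gamma}$, with orthonormal eigenvectors $U$. The lemma with $V=WU$ gives
$k\gamma\le\beta k^{3/4}r$. Small eigenvalues are counted in the same way.
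\end{proof}

\subsection{Amortizing the cost of Newton steps}

The \emph{quadratic variation} of a sequence of points is
\[
\Var_\lam(x_1,\dots,x_T):=\max_{t_0<t_1<\dots<t_m}\ \sum_{i=1}^m
\dist_\lam(x_{t_{i-1}},x_{t_i})^2.
\]
Here is the plan. A preconditioner that is wrong in $k$ directions can be repaired by
multiplying Hessian estimates of rank $\tO(G^2)$ with $\tO(k)$ vectors, which costs
$\tO(dG^2\sqrt k)$. After a move of length $r$ we have $k=\tO(r^4)$, so the cost is
$\tO(dG^2r^2)$. The total cost of repairs is therefore governed by $dG^2$ times the
quadratic variation. This is why the exponent $5/2$ suffices.

It remains to make the variation of $K$ accelerated steps $\tO(K)$. The usual potential
argument bounds the sum of squared distances between \emph{consecutive} iterates, which
still allows variation of order $K^2$. We therefore pull the state slightly back toward
its earlier value at the end of every dyadic block of steps. This loses only a constant
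factor of progress. It gains a Jensen gap for each block, and that gap bounds the
squared distance across the block.

\paragraph{Failure probabilities.}
A subroutine succeeds \emph{with high probability} (w.h.p.) if, given the past, it fails
with probability at most $n^{-10}$. We analyze the \emph{ideal run}, in which the
randomness of each such subroutine is drawn, when it is called, conditionally on its
success. All other randomness is unchanged. The real and ideal runs can be coupled to
agree until the first failure. Section~\ref{ssec:proof} accounts for the difference.

\section{Parallel maintenance of preconditioners}\label{sec:precon}

As \cite{JST24} point out, an average of $\tO(G^2)$ copies of $\bar g\xi^\top$ need not be
close to $H(x)$ in operator norm. It is accurate only on each fixed vector. This section
builds spectral preconditioners from that weaker guarantee.

\subsection{Noisy matrix products}

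\begin{definition}
An \emph{$\eta$-sampler} for a square matrix $A$ draws independent matrices $\hat A$, not
necessarily symmetric, with $\E\hat A=A$ and $\E\norm{(\hat A-A)v}^2\le\eta\norm v^2$ for
every $v$. A \emph{probe of width $k$} multiplies a fresh draw by a given matrix with $k$
columns.

A \emph{$k$-routine} is given an $\eta$-sampler for a sufficiently small
$\eta=\ell^{-O(1)}$. It makes $\tO(1)$ probes of width $\tO(k)$ and $\tO(1)$ other matrix
sums and products. In each of the latter, one dimension is at most $d$ or $\tO(k)$ and
the others are $\tO(k)$.
\end{definition}

Below, $\Gamma\ge1$ and $\nu,\gamma\in(0,\frac14]$ satisfy
$\Gamma,\nu^{-1},\gamma^{-1}=\tO(1)$, and $k\le2n$ is a power of two. Each routine performs
a fixed sequence of operations, so its cost is bounded even when its hypotheses fail.

A matrix has \emph{width $w$} if it is stored as $VCV^\top$ with $V\in\R^{d\times w}$ and
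$C\in\R^{w\times w}$. Widths add under sums. Matrices of the form $cI+VCV^\top$ with a
common $V$ are multiplied using $V^\top V$, with no increase in width.

\begin{lemma}\label{lem:prod}
Let $Z$ be a product of $q$ independent draws from an $\eta$-sampler for $T$. Then
$\E\norm{Zv}^2\le(\norm T^2+\eta)^q\norm v^2$. If $\norm T\le1$ and $q\eta\le1$, then $Z$ is
a $2q\eta$-sampler for $T^q$.
\end{lemma}

\begin{proof}
Let $v_i$ be the vector after $i$ factors. Given $v_{i-1}$, it equals $Tv_{i-1}$ plus a
centered term of second moment at most $\eta\norm{v_{i-1}}^2$. This proves the first claim.
If $\norm T\le1$, step $i$ increases $\E\norm{v_i-T^iv}^2$ by at most
$\eta(1+\eta)^{i-1}\norm v^2$. These increments sum to
$((1+\eta)^q-1)\norm v^2\le2q\eta\norm v^2$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $A$ be symmetric with $\norm A\le\Gamma$, and let
$\psi:[-\Gamma,\Gamma]\to[-\Gamma,\Gamma]$ be $\Gamma$-Lipschitz. There is a polynomial $p$
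with $|p-\psi|\le\nu$ and $\min\psi\le p\le\max\psi$ on $[-\Gamma,\Gamma]$. Given a sampler
for $A$, there is a $\nu$-sampler for $p(A)$ whose probes of width $k$ are $k$-routines.
\end{lemma}

\begin{proof}
After an affine change of variable, $0\preceq A\preceq I$ and $\psi$ is
$2\Gamma^2$-Lipschitz on $[0,1]$. Take the Bernstein polynomial
$p(a)=\sum_j\psi(j/q)\binom qja^j(1-a)^{q-j}$ with $q=\lceil\Gamma^4/\nu^2\rceil$. Its values
are averages of values of $\psi$. The binomial variance gives
$|p-\psi|\le\Gamma^2/\sqrt q\le\nu$.

Let $\Sigma$ be the cyclic shift of the basis $e_0,\dots,e_q$ of $\R^{q+1}$, and let
$T:=I\otimes(I-A)+\Sigma\otimes A$. Diagonalizing $A$ shows $\norm T\le1$. Substituting
$\hat A$ for $A$ gives a $4\eta$-sampler for $T$. Block $j$ of $T^q(e_0\otimes v)$ is
$\binom qjA^j(I-A)^{q-j}v$. So apply $q$ independent draws to $e_0\otimes v$, and add the
blocks with weights $\psi(j/q)$. The result is linear in $v$ with mean $p(A)v$. By
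Lemma~\ref{lem:prod} and Cauchy--Schwarz, its variance is at most
$8\Gamma^2q(q+1)\eta\norm v^2$, which is at most $\nu\norm v^2$ for small $\eta$.
\end{proof}

\subsection{Low-rank recovery}

Let $s_\tau(t):=\operatorname{sign}(t)(|t|-\tau)_+$. We first recover $s_\tau(A)$ in most
directions. The method is a noisy power iteration (cf.\ \cite{HP14}) followed by the
Gaussian range finder of \cite{HMT11}, whose analysis we adapt.

\begin{lemma}\label{lem:frob}
Let $A$ be symmetric with $\norm A\le\Gamma$, and suppose at most $k$ of its eigenvalues
exceed $\tau\ge0$ in absolute value. A $k$-routine returns a symmetric $X$ of width
$\tO(k)$ such that $\norm{X-s_\tau(A)}_F^2\le\nu k$ with probability at least $1-\nu$.
\end{lemma}

\begin{proof}
Let $S:=s_\tau(A)$, and let $P$ project onto its range, which has dimension at most $k$.
Set
\[
a:=\frac{\nu}{20\Gamma},\qquad q:=\lceil\log_2(d/a^2)\rceil,\qquad
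\nu_1:=\frac{a^2}{q\Gamma^2}.
\]

\emph{Filtering.} Apply Lemma~\ref{lem:poly} to $\min(1,|s_\tau|/a)$ with accuracy $\nu_1$.
This gives a $\nu_1$-sampler for a polynomial $B$ in $A$ with $0\preceq B\preceq I$. Let
$Z:=\hat B_q\cdots\hat B_1$. On each eigenvector of $A$, either $S$ has magnitude at most
$a$, or $B$ is at least $1-\nu_1$. Hence
$\norm{(I-B^q)S}\le\max(a,q\nu_1\Gamma)=a$, and Lemma~\ref{lem:prod} gives
\begin{equation}\label{eq:f1}
\E\norm{(I-Z)S}_F^2\le a^2k+2q\nu_1\Gamma^2k=3a^2k.
\end{equation}
Let $Z':=(\hat B_q-BP)\cdots(\hat B_1-BP)$. Since $\norm{B-BP}\le\nu_1$, we have
$\E\norm{Z'}_F^2\le d(\nu_1^2+\nu_1)^q\le a^2$. Changing one factor at a time shows that
$Z-Z'$ has rank at most $r:=\min(qk,d)$.

\emph{Sketching.} Let $w:=2r+1$, draw a standard Gaussian $\Omega\in\R^{d\times w}$, and
compute $Y:=Z\Omega$. For the analysis, condition on the $\hat B_i$. Take an orthonormal
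$V\in\R^{d\times r}$ whose span contains the rows of $Z-Z'$, and put
$C:=(V^\top\Omega)^\dagger V^\top$. The mean of the inverse Wishart distribution gives
$\E\norm C_F^2=r/(w-r-1)=1$. Since $V^\top(I-\Omega C)=0$,
\[
Z-YC=Z'(I-VV^\top)(I-\Omega C).
\]
The matrix $(I-VV^\top)\Omega$ is centered and independent of $C$. Therefore
\begin{equation}\label{eq:f2}
\E\norm{Z-YC}_F^2\le2\,\E\norm{Z'}_F^2\le2a^2.
\end{equation}

\emph{Projecting.} By Lemma~\ref{lem:prod}, $\E\norm Y_F^2\le3wd$. So the event
$\mathcal E$ that $\norm Y_F^2\le\theta:=3wd/a$ has probability at least $1-a$. Let $N$ be
the least power of two above $\theta/a^2$. Compute $Q:=I-(I-YY^\top/\theta)^N$, of width
$w$, by repeated squaring. On $\mathcal E$ we have $0\preceq Q\preceq I$ and
$\norm{(I-Q)Y}^2\le\theta/N\le a^2$, so
\[
\norm{(I-Q)S}_F\le\norm{(I-Z)S}_F+\Gamma\norm{Z-YC}_F+\Gamma a\norm C_F.
\]
With \eqref{eq:f1} and \eqref{eq:f2}, this gives
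$\E[1_{\mathcal E}\norm{(I-Q)S}_F^2]\le18\Gamma^2a^2k$.

\emph{Estimating.} Draw a fresh $\hat S$ using Lemma~\ref{lem:poly} for $s_\tau$ with
accuracy $\nu_2:=a^2/(3q)$. Return the symmetric part $X$ of $Q\hat SQ$, which needs one
probe, on $Y$. Given $Q$ and $\mathcal E$, we have
$\E\norm{Q(\hat S-S)Q}_F^2\le2\nu_2w\le2a^2k$. Also
$\norm{S-QSQ}_F\le2\norm{(I-Q)S}_F$. Thus
$\E[1_{\mathcal E}\norm{X-S}_F^2]\le150\Gamma^2a^2k$. By Markov's inequality the failure
probability is at most $a+150\Gamma^2a^2/\nu\le\nu$.
\end{proof}

Repeating this on the residual halves the number of inaccurate directions each time.

\begin{lemma}\label{lem:op}
Let $A$ be symmetric with $\norm A\le\Gamma$. Let $\psi$ be $\Gamma$-Lipschitz with
$|\psi|\le1$ and $\operatorname{rank}\psi(A)\le k$. A $k$-routine returns a symmetric $X$ of
width $\tO(k)$ such that $\norm{X-\psi(A)}\le\nu$ with probability at least $1-\nu$.
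\end{lemma}

\begin{proof}
Put $m:=1+\log_2k$, $a:=\nu/(2m+2)$, $\theta:=\sqrt{8/a}$ and $N:=2k$. To keep the
estimates bounded we use the polynomial $\pi(t):=t(1-t^2/(N\theta^2))^N$. For
$|t|\le\theta\sqrt N$,
\[
|\pi(t)|\le|t|e^{-t^2/\theta^2}\le\theta,\qquad|\pi(t)-t|\le|t|^3/\theta^2,\qquad
|\pi'(t)|\le1.
\]
For the last bound, write $y=t^2/(N\theta^2)$. Then $\pi'=(1-y)^N-2Ny(1-y)^{N-1}$ is a
difference of two numbers in $[0,1]$. It follows that
$\norm{\pi(X)-\pi(U)}_F\le\norm{X-U}_F$ for symmetric $X,U$ of norm at most
$\theta\sqrt N$. To see this, compare entries using an eigenbasis of $X$ on the left and
one of $U$ on the right.

Lemma~\ref{lem:poly} gives a sufficiently accurate sampler for a symmetric $B$ with
$\norm B\le1$ and $\norm{B-\psi(A)}\le a$. We construct symmetric $X_i$ with
$\norm{X_i}\le\theta$ such that at most $k/2^i$ eigenvalues of $B-X_i$ exceed
$\tau_i:=(2i+1)a$ in absolute value. By Weyl's inequality we may take $X_0=0$.

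For $i<m$, apply Lemma~\ref{lem:frob} to $B-X_i$ with threshold $\tau_i$, rank $k/2^i$ and
accuracy $a^2/2$. Call its output $X'$, and set $X_{i+1}:=\pi(X_i+X')$. Let
$U:=X_i+s_{\tau_i}(B-X_i)$. Then $\norm{B-U}\le\tau_i$, so $\norm U\le2$ and
$\norm{B-\pi(U)}\le\tau_i+a$. If the call succeeds, then
$\norm{X_i+X'}\le2+\sqrt k\le\theta\sqrt N$. Hence $\norm{X_{i+1}}\le\theta$ and
\[
\norm{X_{i+1}-\pi(U)}_F^2\le\norm{X_i+X'-U}_F^2\le a^2k/2^{i+1}.
\]
So $X_{i+1}-\pi(U)$ has at most $k/2^{i+1}$ singular values above $a$, and Weyl's inequality
gives the invariant for $i+1$.

Since $k/2^m<1$, we obtain $\norm{X_m-\psi(A)}\le\tau_m+a=\nu$. The failure probability is
at most $ma^2/2\le\nu$. The widths of the $m$ outputs add. Applying $\pi$ takes $O(\log N)$
products and preserves width, as $\pi(0)=0$.
\end{proof}

\subsection{Repairing and testing a preconditioner}

Let $M\succeq I$ have an $\eta$-sampler, and let $A=W^\top MW$. Then $\norm W^2\le\norm A$, so
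\begin{equation}\label{eq:noise}
W^\top\hat MW\ \text{ is an $\eta\norm A^2$-sampler for }A.
\end{equation}
In the next two lemmas, a probe includes the multiplications by the current $W$ and
$W^\top$.

\begin{lemma}[Repair]\label{lem:repair}
Let $\delta\in[0,\frac14]$. Suppose $W^\top MW\approx_\ell I$, and at most $k$ of its
eigenvalues lie outside $[e^{-\delta},e^\delta]$. A $k$-routine multiplies $W$ on the right
by at most $3\ell$ factors $I+X$, with each $X$ of width $\tO(k)$. With probability at least
$0.9$, the result is a $(\delta+\gamma)$-preconditioner for $M$.
\end{lemma}

\begin{proof}
Let $\nu:=\gamma/(15\ell)$ and $\delta_i:=\delta+5\nu i$, and let $A$ denote the current
$W^\top MW$. An update chooses a function $\psi\ge e^{-1/2}-1$, finds $X$ with
$\norm{X-\psi(A)}\le\nu$ by Lemma~\ref{lem:op}, and replaces $W$ by $W(I+X)$. All updates
succeed with probability at least $1-3\ell\nu\ge0.9$.

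The exact update, with $X=\psi(A)$, would send an eigenvalue $t$ to $t(1+\psi(t))^2$. We have
$I+X=(I+\psi(A))(I+E)$ with $\norm E\le2\nu$. By the Courant--Fischer theorem, the actual
sorted eigenvalues are within a factor $e^{5\nu}$ of the exact ones.

Our exact updates never increase $|\log t|$. So after $i$ updates, at most $k$ eigenvalues
have $|\log t|>\delta_i$. Moreover the excess $\max_t(|\log t|-\delta_i)_+$, initially at
most $\ell$, never increases.

First we remove the large eigenvalues. For $b=\ell,\ell-\frac12,\dots,\frac52$, we know
$A\preceq e^bI$ and use $\psi(t)=\min(1,(e^{b-1}/t)^{1/2})-1$ on $(0,e^b]$. Since
$b-1>\delta_i$, the matrix $\psi(A)$ has rank at most $k$. We apply Lemma~\ref{lem:op} to
$e^{-b}A$, which has an $\eta$-sampler by \eqref{eq:noise}. In this variable $\psi$, extended
by constants, is $O(1)$-Lipschitz. The exact update is $t\mapsto\min(t,e^{b-1})$, so
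afterwards $A\preceq e^{b-1/2}I$.

Now $A\preceq e^2I$. Make $\ell$ more updates with
\[
\psi(t)=\exp\Big(-\tfrac12\operatorname{sign}(\log t)\min\big(1,(|\log t|-\delta_i)_+\big)\Big)-1,
\]
extended by a constant to $t\le0$. This function is $O(1)$-Lipschitz and bounded by $1$, and
$\psi(A)$ has rank at most $k$. Each update keeps $A\preceq e^2I$ and lowers the excess by $1$
or to $0$. At the end the excess is $0$, and $\delta_i\le\delta+\gamma$.
\end{proof}

\begin{lemma}[Test]\label{lem:test}
Let $\gamma\le\delta\le\frac14$, and let $W$ be any square matrix. There is a $1$-routine that
w.h.p.\ accepts if $W$ is a $\delta$-preconditioner for $M$, and w.h.p.\ rejects if $W$ is not
a $(\delta+\gamma)$-preconditioner.
\end{lemma}

\begin{proof}
Let $B:=(A-I\cosh\delta)/\sinh\delta$ and $s:=\max(1,\norm B)$. In the first case $s=1$. In
the second,
\[
s\ge1+e^{-\delta}(1-e^{-\gamma})/\sinh\delta\ge1+\gamma.
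\]
Always $\norm A\le2s$, so \eqref{eq:noise} gives a $4\eta s^2/\delta^2$-sampler for $B$.
Choose $q=O(\ell/\gamma)$ with $(1+\gamma)^q>20\sqrt{20d}$, and take
$\eta\le\delta^2/(400q)$. Let $Z$ be a product of $q$ draws, and vote to accept if
$\norm{Z\xi}^2\le20d$.

Apply Lemma~\ref{lem:prod} to $B/s$. In the first case $\E\norm{Z\xi}^2\le2d$, so the vote is
right with probability at least $0.9$. In the second case, let $u$ be a unit eigenvector of
$B$ with $\norm{Bu}=s$. Then $\E\norm{Zu-B^qu}^2\le s^{2q}/50$, so $\norm Z\ge s^q/2$ with
probability at least $0.92$. Given $Z$, we have $\norm{Z\xi}\ge\norm Z/10$ with probability at
least $0.92$. So the vote is right with probability at least $0.84$. Take the majority of
$O(\ell)$ votes.
\end{proof}

\subsection{Putting it all together}

\begin{proposition}\label{prop:maintain}
Fix $\lam\ge1$. There is a data structure that, in the ideal run, answers adaptively chosen
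requests $x_1,\dots,x_T$ with $\frac1{100}$-preconditioners for $M_\lam(x_t)$. Each answer and
its transpose can be applied to a vector with $\tO(1)$ depth and $\tO(dG^2)$ work. Each
request takes $\tO(1)$ query and computational depth and $\tO(G^2)$ queries. The total
computational work is
\[
\tO\big(dG^2\,(T+G+\Var_\lam(x_1,\dots,x_T))\big).
\]
\end{proposition}

\begin{proof}
Let $\gamma:=1/(300(\ell+1))$, and let $J\le\ell$ be the least integer with
$2^J\ge\min(d,G^2/\gamma^2)$. Put $\delta_j:=3\gamma(J+1-j)\le\frac1{100}$. For $0\le j\le J$
we store a point $a_j$ and a $\delta_j$-preconditioner $W_j$ for $M_\lam(a_j)$, as a list of
factors. We fix $W_{J+1}:=I$.

On a request $x$, try the levels $j=0,1,\dots,J$ in order. The first request starts at level
$J$. Level $j$ does the following.
\begin{enumerate}
\item Run $O(\ell)$ independent copies of Lemma~\ref{lem:repair} on $M_\lam(x)$ and
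$W_{j+1}$, with $k=2^j$ and $\delta=\delta_{j+1}+\gamma$.
\item Test each result by Lemma~\ref{lem:test} with $\delta=\delta_{j+1}+2\gamma$.
\item If some $W$ is accepted, set $(W_i,a_i):=(W,x)$ for all $i\le j$, and return $W$.
\end{enumerate}

\emph{Correctness.} An accepted $W$ is a $\delta_j$-preconditioner, which preserves the
invariant. Whenever the hypotheses of Lemma~\ref{lem:repair} hold, some copy succeeds w.h.p.,
and the level returns. Since $I\preceq M_\lam\preceq(1+n)I$ everywhere, the hypothesis
$W_{j+1}^\top M_\lam(x)W_{j+1}\approx_\ell I$ always holds. At level $J$ the other hypothesis
holds too. Indeed $\norm{H(x)}_F\le G$, so at most $\min(d,G^2/\gamma^2)$ eigenvalues of
$M_\lam(x)$ exceed $e^\gamma$.

\emph{Cost of a level.} By induction, $W_j$ has at most $3\ell(J+1-j)$ factors $I+X$, each with
$X$ of width $\tO(2^J)=\tO(G^2)$. By Fact~\ref{fact:conv}, an $\eta$-sampler for $M_\lam(x)$ is
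\[
I+\frac1{\lam m}\sum_{i=1}^m\bar g_i\xi_i^\top,\qquad m=\lceil G^2/\eta\rceil,
\]
kept in factored form. Level $j$ therefore consists of $\tO(1)$ products with dimensions
$\tO(d)$, $\tO(G^2)$ and $\tO(2^j)$, where $2^j=\tO(\min(d,G^2))$. It takes $\tO(1)$ depth,
$\tO(G^2)$ queries and $\tO(dG^22^{j/2})$ work.

\emph{Number of visits.} Fix $j\ge1$, and let $t_0<t_1<\cdots$ be the requests that reach level
$j$. These are exactly the requests that reset $a_j$. So $a_j=x_{t_{i-1}}$ when request $t_i$
arrives, for $i\ge1$. That request failed at level $j-1$. By Corollary~\ref{cor:rank}, this
forces
\[
2\big(\beta\dist_\lam(x_{t_{i-1}},x_{t_i})/\gamma\big)^4>2^{j-1}.
\]
Taking square roots and summing, level $j$ is reached at most
$1+\tO(2^{-j/2}\Var_\lam)$ times. Its total work is $\tO(dG^2(2^{j/2}+\Var_\lam))$, and
$2^{j/2}=\tO(G)$. Level $0$ is reached at most $T$ times. Summing over the levels finishes the
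proof.
\end{proof}

\subsection{Avoiding fast matrix multiplication}

When $\kappa\le\sqrt d$ we will have $G^6=O(d)$. In this range we can afford a new
preconditioner for each request. The point is that a sampler needs only pairwise independent
samples, and these can be given a Hadamard structure. This subsection is used only for the
last sentence of Theorem~\ref{thm:formal}.

\begin{proposition}\label{prop:school}
Suppose $G^6=O(d)$. Using schoolbook multiplication, a request as in
Proposition~\ref{prop:maintain} can be answered w.h.p.\ with $\tO(1)$ depth, $\tO(G^2)$
queries and $\tO(dG^2)$ work. The answer can be applied at the cost stated there.
\end{proposition}

\begin{proof}
By scaling, take $\lam=1$. Write $H=H(x)$, and let $a$ be a small constant. It suffices to
produce an $O(a)$-preconditioner with constant probability, because we can then test $O(\ell)$
candidates by Lemma~\ref{lem:test}. Let $m:=\lceil C_aG^2\ell\rceil$ for a large constant
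$C_a$. If $d<m$, then $d$ and $G$ are $\tO(1)$, and Proposition~\ref{prop:maintain} with
schoolbook products suffices. So assume $m\le d$.

\emph{A subspace that captures $H$.} Let $Y\in\R^{d\times m}$ have independent columns
$\bar g_i+n^{-2}\zeta_i$, where the $\zeta_i$ are fresh standard Gaussians. Let $P$ project
onto its range. Symmetrization and the contraction inequality for Rademacher averages give
\[
\E\sup_{\norm w\le1}\Big(\E|\ip w{\bar g}|-\frac1m\sum_i|\ip w{\bar g_i}|\Big)
\le\frac{2G}{\sqrt m}.
\]
A unit vector $w$ with $Pw=0$ has $|\ip w{\bar g_i}|\le n^{-2}\norm{\zeta_i}$. So with
probability $0.99$, every such $w$ has $\E|\ip w{\bar g}|\le100(2G/\sqrt m+1/n)$. For a unit
vector $v$, splitting on the event $|\ip\xi v|\le2\sqrt\ell$ gives
\[
w^\top Hv\le2\sqrt\ell\,\E|\ip w{\bar g}|+Ge^{-2\ell}\le a.
\]
Thus $\norm{(I-P)H}\le a$, and $I+H\approx_{O(a)}\widetilde M:=I+PHP$.

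With probability $0.99$, the Gaussian perturbation puts each column of $Y$ at distance at
least $n^{-2}/(100m)$ from the span of the others. Together with Markov's inequality for
$\norm Y_F^2$, this shows that $Y$ has condition number $n^{O(1)}$ with probability $0.98$.

\emph{An implicit basis.} A CountSketch matrix $\Pi\in\R^{s\times d}$ has one random sign in a
random row of each column \cite{CW13}. It is applied with $\tO(d+s)$ work. The estimate
$\ip{\Pi u}{\Pi v}$ has mean $\ip uv$ and variance at most $2\norm u^2\norm v^2/s$. Take
$s=\tO(G^4)$ sufficiently larger than $m^2$. Summing variances over pairs in an orthonormal
basis shows that, with probability $0.99$,
$C:=(\Pi Y)^\top\Pi Y\approx_{a/2}Y^\top Y$.

Starting from $S=(\tr C)^{-1/2}I$, run the Newton--Schulz iteration
$S\gets\frac12S(3I-SCS)$. It sends each eigenvalue $t\in(0,1]$ of $SCS$ to $t(3-t)^2/4$, so
$O(\ell)$ steps give $SCS\approx_{a/2}I$. Then $U:=YS$ satisfies $U^\top U\approx_aI$. We never
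form $U$ explicitly.

\emph{A structured sampler.} Let $m'=2^j=\tO(G^2)$ be sufficiently large, and let
$\theta:=10\sqrt\ell$. For $i\le d$, draw independent uniform $\varepsilon_i\in\{\pm1\}$ and
$b_i\in\{0,1\}^j$. For $t\in\{0,1\}^j$, set
$\sigma_{t,i}:=\varepsilon_i(-1)^{\ip t{b_i}}$. The vectors $\sigma_t$ are uniform and pairwise
independent. All $m'$ products $\ip{\sigma_t}v$ can be found with $\tO(d+m')$ work and $\tO(1)$
depth: add the $\varepsilon_iv_i$ with equal $b_i$, then apply the Walsh--Hadamard transform.

Independently for each $(t,i)$, draw $|\xi_{t,i}|$ as the magnitude of a standard normal. Give
it the sign $\sigma_{t,i}$ with probability $\frac12(1+\min(1,|\xi_{t,i}|/\theta))$, and the
opposite sign otherwise. Each $\xi_t$ is then a standard Gaussian, and
$\E[\theta\sigma_t\mid\xi_t]$ is the coordinatewise truncation $[\xi_t]_\theta$ of $\xi_t$ to
$[-\theta,\theta]$. So $\tilde\xi_t:=\theta\sigma_t+\xi_t-[\xi_t]_\theta$ has conditional mean
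$\xi_t$. Its coordinates are independent and centered, with variance at most $(\theta+1)^2$.
With independent $\xi'_t$, pairwise independence shows that
\[
\hat H:=\frac1{m'}\sum_tg(x+\xi_t+\xi_t')\,\tilde\xi_t^\top
\]
is a $(\theta+1)^2G^2/m'$-sampler for $H$. We abandon the candidate if some
$\tilde\xi_t\ne\theta\sigma_t$, which has probability below $n^{-10}$.

With a fresh $\Pi$, the matrix $(\Pi U)^\top\Pi\hat HU$ has mean $U^\top HU$. Its variance on
a unit vector $v$ is at most
\[
\tfrac2s\norm U_F^2\,\E\norm{\hat HUv}^2+\norm U^2\,\E\norm{(\hat H-H)Uv}^2
=O\big(mG^2/s+\theta^2G^2/m'\big).
\]
Our choices of $s$ and $m'$ can make this any $\eta=\ell^{-O(1)}$. To compute the matrix,
sketch $Y$ and the new gradients, find the products of the $\sigma_t$ with the columns of $Y$,
and multiply the resulting small matrices. This costs $\tO(dG^2+G^8)=\tO(dG^2)$.

\emph{The preconditioner.} Apply Lemma~\ref{lem:repair} in dimension $m$, starting from the
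identity, with $m\le k<2m$, $\delta=0$ and $\gamma=a$. With probability $0.9$ it returns an
$a$-preconditioner $W'$ for $I+U^\top HU$, using $\tO(m^3)$ further work. For
$\widetilde W:=I-P+UW'U^\top$,
\[
\widetilde W^\top\widetilde M\widetilde W
=I-P+UW'^\top(U^\top U+U^\top HU)W'U^\top\approx_{3a}I.
\]
Return $W:=(I-UU^\top)^\ell+UW'U^\top$. We have
$\norm{W-\widetilde W}\le(2a)^\ell\le n^{-3}$, $\norm{\widetilde W}=O(1)$ and
$\norm{\widetilde M}\le2n$. So $W$ is an $O(a)$-preconditioner for $I+H$. Applying $W$ or
$W^\top$ to a vector costs $\tO(dm)$ work and $\tO(1)$ depth.
\end{proof}

\section{Parallel stochastic convex optimization}\label{sec:sco}

Sections~\ref{ssec:newton} and~\ref{ssec:prox} turn the preconditioners into a proximal oracle
whose cost depends on the variation of its outputs. Section~\ref{ssec:accel} gives an
accelerated method that keeps this variation small. Section~\ref{ssec:proof} sets the
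parameters.

\subsection{Approximate Newton steps}\label{ssec:newton}

Let $c:=1/(100\beta\ell)$. We track a point $x$ together with a vector $b$ that approximates
$\nabla F(x)$. The error is measured by
$\res_\lam(x,b):=\norm{\nabla F(x)-b}_{M_\lam(x)^{-1}}$.

\begin{lemma}\label{lem:newton}
Let $\lam\ge1$ and $0<\sigma\le c\lam$. Suppose $\res_\lam(x,b)\le\sigma$,
$N\approx_{1/50}M_\lam(x)^{-1}$, and $\norm{\hat g-\nabla F(x)}\le\sigma/50$. Define
\begin{equation}\label{eq:step}
u:=\lam^{-1}N(\hat g-b),\qquad x':=x-u,\qquad b':=b+\lam u.
\end{equation}
Then $\res_\lam(x',b')\le\sigma/10$, and both $\norm u$ and $\dist_\lam(x,x')$ are at most
$2\sigma/\lam$.
\end{lemma}

\begin{proof}
Write $M=M_\lam(x)$. We have $\norm{\hat g-b}_{M^{-1}}\le1.02\sigma$, so
$\norm u\le\norm u_M\le1.05\sigma/\lam$. Let $s(t)$ be the length of the segment from $x$ to
$x-tu$ in the metric $H/\lam$. While $s(t)\le2\sigma/\lam\le2c$, Corollary~\ref{cor:rank} gives
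$M_\lam(x-tu)\approx_{1/50}M$, and hence $s'(t)\le e^{1/100}\norm u_M<2\sigma/\lam$. By
continuity these bounds hold on all of $[0,1]$.

Let $\bar M:=\int_0^1M_\lam(x-tu)\,dt\approx_{1/50}M$. Then
\[
\nabla F(x')-b'=\nabla F(x)-b-\lam\bar Mu=(I-\bar MN)(\hat g-b)+(\nabla F(x)-\hat g).
\]
The matrices $M^{-1/2}\bar MM^{-1/2}$ and $M^{1/2}NM^{1/2}$ are each within $e^{1/50}-1$ of
$I$, so their product is within $0.05$ of $I$. The displayed vector therefore has
$M^{-1}$-norm at most $0.071\sigma$. Passing to $M_\lam(x')^{-1}$ loses a factor $e^{1/100}$.
\end{proof}

\paragraph{Implementing a step.}
We keep one copy of Proposition~\ref{prop:maintain} for each scale $\bar\lam=e^{i/100}$, where
$i=0,1,\dots,O(\ell)$. A step at $(x,\lam)$ requests $x$ from the copy with the least
$\bar\lam\ge\lam$, and uses $N=WW^\top$.

For $\hat g$, form $O(\ell)$ means of $O(G^2/c^2)$ copies of $\bar g$ each. W.h.p.\ more than
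half of them are within $c/150$ of $\nabla F(x)$. Choose a mean that is within $2c/150$ of more
than half of the means. It is then within $c/50$ of $\nabla F(x)$. So Lemma~\ref{lem:newton}
applies with any $\sigma\in[c,c\lam]$. Apart from the request, a step takes $\tO(1)$ depth,
$\tO(G^2)$ queries and $\tO(dG^2)$ work.

\subsection{A proximal oracle via path following}\label{ssec:prox}

The oracle has two phases. The first is short-step path following \cite{NN94}. The second
converts a small residual in the local norm into a small Euclidean residual, in the manner of
recursive regularization \cite{All18}.

\medskip
\noindent\textbf{Algorithm 1: $\mathsf{Prox}(y)$.}
\begin{enumerate}
\item Set $x\gets y$ and $\lam\gets G/c$.
\item Set $b\gets\lam(y-x)$ and take the step \eqref{eq:step}. If $\lam>1$, set
\[
\lam\gets\max\Big(1,\ \lam\Big(1-\frac c{4(1+\norm{x-y})}\Big)\Big)
\]
and repeat this line.
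\item For $\lam=2,4,\dots,2^\ell$, take the step \eqref{eq:step} from the current $(x,b)$.
Return $x$.
\end{enumerate}

\begin{proposition}\label{prop:prox}
In the ideal run, $K$ adaptively chosen calls $p_t=\mathsf{Prox}(y_t)$ satisfy
$\norm{\nabla F(p_t)+p_t-y_t}\le1$, and each takes $\tO(G)$ Newton steps. Let
\[
\Cost:=K+\sum_{t=1}^K\norm{\nabla F(p_t)}^2+\Var_1(p_1,\dots,p_K).
\]
Together the calls use $\tO(\Cost)$ query and computational depth, $\tO(G^2\Cost)$ queries,
and $\tO(dG^2(\Cost+G))$ computational work. If $G^6=O(d)$, schoolbook multiplication suffices.
\end{proposition}

\begin{proof}
\emph{Accuracy.} We claim that each step in line 2 starts with $\res_\lam\le c\lam$. For the
first step this is $\norm{\nabla F(y)}\le G$. A step preserves $b=\lam(y-x)$ and leaves residual
at most $c\lam/10$. Lowering $\lam$ to $\lam'\ge\frac34\lam$ increases $M_\lam$ and moves $b$ by
at most $c\lam/4$. The new residual is at most $0.35c\lam\le c\lam'$, as claimed.

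Line 2 thus ends with $x+b=y$ and $\res_1\le c/10$. Since $M_{2\lam}\succeq M_\lam/2$, each step
in line 3 starts with residual at most $\sqrt2c/10$. So Lemma~\ref{lem:newton} applies with
$\sigma=c$, and the step moves $x+b$ by $(\lam-1)\norm u\le2c$. At the end $M_\lam\preceq2I$, so
$\norm{\nabla F(x)-b}\le c$. Hence the output $p$ satisfies
$\norm{\nabla F(p)+p-y}\le(2\ell+1)c\le1$.

\emph{Number of steps.} Let $x_\lam$ minimize $F+\frac\lam2\norm{\cdot-y}^2$, and put
$r:=\norm{x_1-y}\le G$. Adding the inequalities that express the minimality of $x_\lam$ and of
$x_1$ gives $\norm{x_\lam-y}\le r$ for $\lam\ge1$.

Consider any iterate $x$ of line 2. By Lemma~\ref{lem:newton}, repeated exact steps from $x$ with
$\lam$ fixed converge to $x_\lam$, and they move at most $2c\sum_{i\ge0}10^{-i}\le1$ in total. So
$\norm{x-y}\le r+1$, and the call takes $\tO(1+r)$ steps. Strong convexity gives
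$\norm{p-x_1}\le1$, so $r\le\norm{\nabla F(p)}+2$. Call $t$ therefore takes
$S_t=\tO(1+\norm{\nabla F(p_t)})$ steps, and
\[
\sum_tS_t\le\sum_tS_t^2=\tO(\Cost).
\]
This proves the depth and query bounds. Answering requests by Proposition~\ref{prop:school}
also gives the last claim.

\emph{Work.} Fix a scale $\bar\lam$. Within one call, once this scale has been requested, all
later steps in line 2 have $\lam\le\bar\lam$. Each of them has
$\dist_{\bar\lam}\le\dist_\lam\le2c$. Each step in line 3 has
$\dist_{\bar\lam}\le\dist_1=\sqrt\lam\dist_\lam\le2c$. So the requests of call $t$ at this scale
lie, in order, on a chain of $\dist_{\bar\lam}$-length at most $S_t$ that ends at $p_t$.

Take any subsequence of the requests at this scale. Its consecutive pairs inside call $t$
contribute at most $S_t^2$ in total to the sum of squared distances. A pair from calls $s<t$
contributes at most $3(S_s^2+\dist_1(p_s,p_t)^2+S_t^2)$, and each call occurs in at most two such
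pairs. The requests therefore have variation at most
\[
7\sum_tS_t^2+3\Var_1(p_1,\dots,p_K)=\tO(\Cost).
\]
Now sum the work bound of Proposition~\ref{prop:maintain} over the $O(\ell)$ scales.
\end{proof}

\subsection{Acceleration with small quadratic variation}\label{ssec:accel}

We first relate length to the slack in the convexity inequalities.

\begin{lemma}\label{lem:segment}
Let $\norm{x'-x}\le n^{O(1)}$ and $\alpha\in(0,\frac12]$. Define
\begin{align*}
\mathsf B(x,x')&:=F(x)-F(x')-\ip{\nabla F(x')}{x-x'},\\
\mathsf J(x,x')&:=\alpha F(x)+(1-\alpha)F(x')-F(\alpha x+(1-\alpha)x').
\end{align*}
The squared length of the segment $[x,x']$ in the metric $H$ is at most
$2+O(\ell)\min(\mathsf B,\mathsf J/\alpha)$.
\end{lemma}

\begin{proof}
Let $u:=x'-x$, $\phi(s):=F(x+su)$ and $\mathsf I:=\int_0^1s(1-s)\phi''$. Integration by parts
gives
\[
\mathsf B=\int_0^1s\,\phi''\ge\mathsf I,\qquad
\mathsf J=\int_0^1\min\big(\alpha s,(1-\alpha)(1-s)\big)\phi''\ge\alpha\mathsf I.
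\]
The length is $\int_0^1\sqrt{\phi''}$. Put $\theta:=1/(4+4G\norm u)$. By Cauchy--Schwarz, the
interval $[\theta,1-\theta]$ contributes at most $\sqrt{2\mathsf I\log(1/\theta)}$. Since
$\int_0^1\phi''\le2G\norm u$, the rest contributes at most $\sqrt{4\theta G\norm u}\le1$.
\end{proof}

Suppose $F$ has a minimizer $x^\star\in\ball(D)$, where $D\le n$. Let $K=2^h\in[16,n]$ satisfy
$K\ge8D^{2/3}$, and put $\tau:=8/K$ and $\alpha:=1/(2h)$. The state of the method is a pair
$z=(x,v)$. The base case below is an inexact accelerated proximal step in the style of
\cite{MS13}. The recursion adds the pull-back.

\medskip
\noindent\textbf{Algorithm 2: $\Run_j(z)$, for $z=(x,v)$.}
\begin{enumerate}
\item If $j\ge1$, return $\alpha z+(1-\alpha)\Run_{j-1}(\Run_{j-1}(z))$.
\item If $j=0$, let $y:=(1-\tau)x+\tau v$ and $p:=\mathsf{Prox}(y)$. Let $\hat g$ be the mean of
$\lceil G^2\rceil$ fresh copies of $g(p+\xi+\xi')$. Let $v'$ be the projection of
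$v-\hat g/\tau$ onto $\ball(D)$. Return $(p,v')$.
\end{enumerate}

\begin{proposition}\label{prop:accel}
Let $x_0\in\ball(n)$ and $e(x):=F(x)-F(x^\star)$. Call $\Run_h(x_0,0)$, and let $\bar x$ be the
average of the $x$-components of the inputs to its $K$ base cases. In the ideal run,
\[
\E e(\bar x)\le\frac{e(x_0)+K}4,\qquad\E\,\Cost=\tO(e(x_0)+K),\qquad
\norm{\bar x}\le\max(\norm{x_0},D)+K(G+1).
\]
\end{proposition}

\begin{proof}
Each base case has $\norm{p-y}\le G+1$, and all other changes to $x$ are convex combinations.
This proves the last claim, for every iterate. In particular Lemma~\ref{lem:segment} applies to
all segments below.

\emph{One step.} Let $\Phi(z):=e(x)+\frac{\tau^2}2\norm{v-x^\star}^2\ge0$. In a base case, write
$q:=\nabla F(p)$. Combine the definition of $\mathsf B(x,p)$ and the inequality
$e(p)\le\ip q{p-x^\star}$ with weights $1-\tau$ and $\tau$:
\[
e(p)\le(1-\tau)\big(e(x)-\mathsf B(x,p)\big)+\ip q{p-y}+\tau\ip q{v-x^\star}.
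\]
Proposition~\ref{prop:prox} gives $\ip q{p-y}\le-\norm q^2+\norm q\le1-\frac34\norm q^2$. The
vector $\hat g$ has mean $q$ and variance at most $1$, so
\[
\tfrac{\tau^2}2\E\norm{v'-x^\star}^2
\le\tfrac{\tau^2}2\norm{v-x^\star}^2-\tau\ip q{v-x^\star}+\tfrac12(\norm q^2+1).
\]
Adding these, and taking the expectation over $\hat g$ only,
\begin{equation}\label{eq:leaf}
\E\,\Phi(p,v')-\Phi(x,v)\le\tfrac32-\tau e(x)-\tfrac14\norm q^2-\tfrac12\mathsf B(x,p).
\end{equation}

\emph{The recursion.} View the calls as a binary tree, and let $\Delta_a$ be the change in $\Phi$
across node $a$. Suppose $a$ is internal, with children $a_1,a_2$. Let $x$ be the $x$-component of
its input and $x'$ that of the output of $a_2$. Put $\mathsf J_a:=\mathsf J(x,x')\ge0$. The
quadratic part of $\Phi$ is convex, so
\[
\Delta_a\le(1-\alpha)(\Delta_{a_1}+\Delta_{a_2})-\mathsf J_a.
\]
Unrolling gives each leaf the weight $(1-\alpha)^h\ge\frac12$, and each $\mathsf J_a$ at least
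this weight. Hence
\[
-\Phi(x_0,0)\le\Delta_{\mathrm{root}}
\le(1-\alpha)^h\Big(\sum_{\text{leaves}}\Delta_a-\sum_{\text{internal}}\mathsf J_a\Big).
\]
Since $D^2\le\tau^{-3}$, we have $\Phi(x_0,0)\le e(x_0)+K/16$. With \eqref{eq:leaf}, this yields
\begin{equation}\label{eq:budget}
\E\Big[\sum_{\text{leaves}}\big(\tau e(x)+\tfrac14\norm q^2+\tfrac12\mathsf B(x,p)\big)
+\sum_{\text{internal}}\mathsf J_a\Big]\le2e(x_0)+2K.
\end{equation}
All terms are nonnegative. As $\tau K=8$, convexity gives the bound on $\E e(\bar x)$. The
gradient term of $\Cost$ is also bounded by \eqref{eq:budget}.

\emph{Variation.} Let $w_a$ be the length of $[x,p]$ if $a$ is a leaf, and of $[x,x']$ if $a$ is
internal. Lemma~\ref{lem:segment} and \eqref{eq:budget} give
$\E\sum_aw_a^2=\tO(e(x_0)+K)$. We now speak only of $x$-components. The output of $a$ lies on its
segment. So it is within distance $w_a$ of the input of $a$, and of the output of the right child
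of $a$.

Take leaves $s<t$, and let $a_1,a_2$ be the children of their lowest common ancestor. We connect
$p_s$ to $p_t$ in three stages.
\begin{itemize}
\item Climb from $s$ to $a_1$. Going from the output of a node to that of its parent costs
$w_{\text{parent}}$, plus $w_{\text{sibling}}$ if the node is a left child.
\item The output of $a_1$ is the input of $a_2$. Descend from $a_2$ to $t$. Going from the input of
a node to that of a child costs $0$ or $w_{\text{left child}}$.
\item Cross leaf $t$, at cost $w_t$.
\end{itemize}
Thus $\dist_1(p_s,p_t)$ is at most a sum of $w_a$ over at most $3h+1$ distinct nodes, each of which
has its last leaf in $[s,t]$. Along any increasing sequence of leaves, a node is therefore used by
at most two consecutive pairs. By Cauchy--Schwarz,
$\Var_1(p_1,\dots,p_K)\le2(3h+1)\sum_aw_a^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}\label{ssec:proof}

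\begin{proof}
If $\kappa\le d^{1/4}$, then $\kappa^2\le d^{1/3}\kappa^{2/3}$, and projected SGD meets the bounds.
Assume $\kappa>d^{1/4}$.

\emph{Smoothing.} Let $f^\star:=\min_{\ball(R)}f$, and let $\Pi_R$ be the projection onto
$\ball(R)$. Put $\tilde f(x):=f(x)+2L(\norm x-R)_+$. This function has an oracle with second
moment at most $9L^2$, and
\begin{equation}\label{eq:penalty}
\tilde f(x)\ge f(\Pi_Rx)+L(\norm x-R)_+.
\end{equation}
Let $\rho:=\eps/(40L\sqrt d)$ and $\tilde F(x):=\E\tilde f(x+\rho(\xi+\xi'))$. Then
$0\le\tilde F-\tilde f\le3L\rho\sqrt{2d}\le\eps/8$. By \eqref{eq:penalty}, $\tilde F$ has a
minimizer in $\ball(2R)$, and its minimum $\tilde F^\star$ lies in $[f^\star,f^\star+\eps/8]$. Also
$\tilde F(0)-\tilde F^\star\le2LR$.

\emph{Parameters.} Let $D:=2R/\rho=80\sqrt d\,\kappa$. Let $K$ be the power of two in
$[8D^{2/3},16D^{2/3})$, and set $G:=K/\sqrt d$. Take $n:=(C_0d\kappa)^4$ for a large constant
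$C_0$. Then
\[
K=\Theta(d^{1/3}\kappa^{2/3}),\qquad1\le G\le K,\qquad KG^2=\Theta(\kappa^2),\qquad
G^6=\Theta(\kappa^4/d).
\]
In particular $G^6=O(d)$ when $\kappa\le\sqrt d$.

\emph{Epochs.} Run one epoch for each $\Delta=2LR,LR,LR/2,\dots$ that exceeds $\eps/8$. The epoch
applies Proposition~\ref{prop:accel}, with new data structures, to
\[
\varphi(x):=\tfrac K\Delta\tilde f(\rho x),\qquad\text{so that}\qquad
F(x)=\tfrac K\Delta\tilde F(\rho x).
\]
The moment bound holds because $3KL\rho/\Delta\le G$. The first epoch starts at the origin, and
each later one starts at the previous output. There are $O(\ell)$ epochs, so all starting points
have norm at most $D+O(\ell KG)\le n$.

Suppose an epoch starts with $\E\tilde F(\rho x_0)-\tilde F^\star\le\Delta$, that is,
$\E e(x_0)\le K$. Then $\E e(\bar x)\le K/2$, which is the same hypothesis for the next epoch. Also
$\E\,\Cost=\tO(K)$. By induction and \eqref{eq:penalty}, the last output $\bar x$ of the ideal run
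satisfies
\begin{equation}\label{eq:err}
\E f(\Pi_R(\rho\bar x))-f^\star\le\eps/4.
\end{equation}

By Markov's inequality, with probability at least $\frac12$ the sum of $\Cost$ over the epochs is
$\tO(K)$. On this event, Proposition~\ref{prop:prox} gives depth $\tO(K)$, a total of
$\tO(KG^2)=\tO(\kappa^2)$ queries, and work $\tO(dG^2(K+G))=\tO(d\kappa^2)$. The rest of
Algorithm 2 fits within the same bounds. For $\kappa\le\sqrt d$, no fast matrix multiplication is
needed.

\emph{Worst-case bounds.} Run $\lceil\log_2(16\kappa)\rceil$ independent copies, and stop any copy
that exceeds these budgets or cannot answer a request. Return $\Pi_R(\rho\bar x)$ from the
lowest-numbered copy that finishes, or the origin if none does.

The error always lies in $[0,2LR]$. In the ideal run, conditioning a copy on finishing therefore at
most doubles \eqref{eq:err}. So the expected error is at most $\eps/2+2LR/(16\kappa)=5\eps/8$.

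Finally, the ideal run takes $\tO(KG)$ Newton steps, and so makes at most $n^3$ calls to w.h.p.\
subroutines. The real run agrees with it except with probability $n^{-7}$. This adds at most
$2LRn^{-7}\le\eps/8$ to the expected error.
\end{proof}

\end{document}
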